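\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,amsfonts}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{The Exact Asymptotic Threshold for Phase Cohesiveness in Two-Dimensional Oscillator Lattices with Random Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oscillator networks and lossless power grids are often required to lock with all phase differences below a limit $\gamma$. A widely used test asks whether the largest phase difference $\psi$ of the linear (DC) approximation is at most $\sin\gamma$. The test has counterexamples, and the evidence for it on large meshed networks is numerical. We find the exact condition for translation-invariant $L\times L$ lattices with periodic boundaries and independent, identically distributed sub-Gaussian frequencies, in the limit $L\to\infty$ at fixed $\gamma<\pi/2$. With probability tending to one, a state with zero winding exists when $\psi$ is below a deterministic constant $c(\gamma)$ and does not exist when $\psi$ is above it, up to a vanishing margin. The constant is given by a geodesic distance in an explicit metric on the plane of phase gradients. It satisfies $\sin\gamma<c(\gamma)<\gamma$, so on these lattices the linear test is asymptotically correct and strictly conservative. On the square lattice the result covers all winding numbers, $c(\gamma)=\int_0^\gamma\cos^{3/4}t\,dt$, and the threshold coupling at unit frequency variance is asymptotic to $\log L/(\sqrt\pi\,c(\gamma))$.
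\end{abstract}

\maketitle

\section{Introduction}

Coupled oscillators with different natural frequencies lock to a common frequency when their interaction is strong enough~\cite{kuramoto,survey}. In many applications the phase difference across every edge must also stay below a limit $\gamma<\pi/2$. Such a state is called phase-cohesive. The coupling that it requires is easy to compute on a tree. On a network with many cycles, the nonlinearity redistributes the flows, and the threshold is rarely known.

The problem is a practical one for electric power grids, whose operating points are phase-cohesive states~\cite{rmp}. Grids are routinely assessed with the linear (DC) approximation. Let $\psi$ be the largest phase difference that this approximation predicts. D\"orfler, Chertkov and Bullo proposed the test $\psi\le\sin\gamma$~\cite{dcb}. They proved it for trees, uniform complete graphs, short cycles and some further special cases. They also gave counterexamples, and found by Monte Carlo sampling that the test almost never fails for random instances. They conjectured that the exact synchronization condition has the form $\psi<c$ with $c$ close to one.

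Rigorous conditions for general networks have been obtained from cutset projections~\cite{jafarpour} and from convex formulations of the fixed-point equations~\cite{bent,hartmann}. Ba\v{c}i\'c et al.~\cite{bacic} recently used a convex formulation to enclose every nonlinear flow in an interval around its DC value. These conditions involve global quantities, such as an operator norm or a residual summed over all edges, and they do not locate the threshold of a growing lattice. Numerically, the gap left by the linear test can be substantial: Chertkov reports about $16\%$ in loading on a 118-bus grid~\cite{chertkov}. Lattices with random frequencies were studied by Strogatz and Mirollo, who solved the chain~\cite{strogatz}. For the square lattice, Lee et al.~\cite{lee} argued from the linearized model that the locking threshold grows like $\log L$, and asked whether $\psi$ has a critical value.

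Here, we determine the critical value of $\psi$ for phase cohesiveness on large two-dimensional lattices. We assume translation-invariant couplings of finite range that include nearest neighbors, periodic boundaries, independent and identically distributed sub-Gaussian frequencies, and a fixed $\gamma<\pi/2$. As in Ref.~\cite{bacic}, we consider states with zero winding. The critical value $c(\gamma)$ is deterministic and does not depend on the frequency distribution (Theorem~\ref{thm:threshold}). It exceeds $\sin\gamma$, which proves the statistical correctness of the linear test for these networks (Corollary~\ref{cor:dcb}). On the square lattice the restriction on the winding can be removed, and (Theorem~\ref{thm:square})
\begin{align}
    c(\gamma)=\int_0^\gamma\cos^{3/4}t\,dt,
    \qquad
    \lim_{\gamma\uparrow\pi/2}c(\gamma)=1.086\ldots
    \label{eq:intro}
\end{align}

The large phase differences are built up from small contributions of about $\log L$ length scales. We show that each scale responds linearly, with conductances set by the phase gradient accumulated on the larger scales. As a result, the local phase gradients fill a geodesic ball of an explicit Riemannian metric (Theorem~\ref{thm:range}). Evolution in the logarithm of the scale is familiar from the two-dimensional nonlinear stochastic heat equation~\cite{dunlapgu,dunlapgraham}. Comparison with a branching random walk is the standard route to the maximum of a logarithmically correlated field~\cite{bdg,beliuswu}. We use both ideas.

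\section{Background and Notation}

The nodes are the points of the torus $\TT=(\ZZ/L\ZZ)^2$, and functions on $\TT$ are identified with $L$-periodic functions on $\ZZ^2$. Fix a finite set of steps $S\subset\ZZ^2\setminus\{0\}$ with $e_1,e_2\in S$ and $S\cap(-S)=\emptyset$, and fix weights $w_s>0$. Every node $x$ is joined to $x+s$ with coupling strength $Kw_s$, where $K>0$. The square lattice has $S=\{e_1,e_2\}$ and $w_s=1$. Adding the step $e_1+e_2$ gives the triangular lattice. We write
\begin{align}
    \nabla_su(x)=u(x+s)-u(x),\qquad
    \nabla_s^*u(x)=u(x-s)-u(x),\qquad
    \nabla=(\nabla_{e_1},\nabla_{e_2}).
\end{align}

The natural frequencies $\omega_x$, $x\in\TT$, are independent with a common law of mean zero and variance one. The law is sub-Gaussian, meaning that $\Ex e^{t\omega_x}\le e^{Ct^2}$ for all real $t$. This includes Gaussian laws and all bounded laws. The injections are $p_x=\omega_x-\Omega$, where $\Omega$ is the average of $\omega$. Phase-locked states of the Kuramoto model, and equally the steady states of a lossless power grid, solve
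\begin{align}
    K\sum_{s\in S}w_s\nabla_s^*\sin(\nabla_s\theta)=p .
    \label{eq:fixed}
\end{align}
A state is \emph{$\gamma$-cohesive} if all phase differences across edges, reduced modulo $2\pi$, lie in $[-\gamma,\gamma]$. It has \emph{zero winding} if these reduced differences sum to zero around every cycle. A $\gamma$-cohesive state with zero winding is thus a real-valued periodic solution with $|\nabla_s\theta|\le\gamma$.

For positive conductances $a=(a_s)_{s\in S}$, let $\LL_a=\sum_sa_s\nabla_s^*\nabla_s$ be the Laplacian and $\LL_a^+$ its pseudoinverse. The DC approximation and its largest phase difference are
\begin{align}
    \theta^{\rm DC}=K^{-1}\LL_w^+p,\qquad
    \psi=\max_{x,s}|\nabla_s\theta^{\rm DC}(x)| .
\end{align}
We associate with $a$ two positive definite $2\times2$ matrices and a norm on $\RR^2$,
\begin{align}
    H_a=\sum_{s\in S}a_s\,ss^\top,\qquad
    g_a=\sqrt{\det H_a}\;H_a,\qquad
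    |v|_a^2=v^\top g_av .
    \label{eq:metric}
\end{align}
An event holds \emph{with high probability} if its probability tends to one as $L\to\infty$. Constants $C$ may depend on the lattice, on the frequency law, and on the objects $c_0,\sigma,\Lambda$ fixed below. They never depend on $L$ or $K$.

\section{Scale decomposition of lattice flows}

Fix $c_0\in(0,1)$ and let $\cA=\prod_s[c_0w_s,w_s]$. For $a\in\cA$, a scalar field $p$ and an $\RR^S$-valued field $F$, define
\begin{align}
    G_ap=(\nabla_s\LL_a^+p)_{s\in S},\qquad
    T_aF=G_a\sum_s\nabla_s^*F_s .
\end{align}
We say that a Fourier multiplier has \emph{order $r$} if it annihilates constants and its periodic symbol has derivatives of each order $j\ge0$ bounded by $C_j|q|^{r-j}$ on $[-\pi,\pi]^2\setminus\{0\}$. The symbol of $\LL_a$ is comparable to $|q|^2$. Hence the entries of $G_a$ have order $-1$ and those of $T_a$ have order $0$. The same holds for their derivatives in $a$, uniformly on $\cA$.

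Choose a smooth nonincreasing function $\varphi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $P_0$ be the identity, and let $P_k$ have symbol $\varphi(2^k|q|)$ for $k\ge1$. The operator $\Delta_k=P_k-P_{k+1}$ extracts the length scale $2^k$. Its symbol $\delta_k$ is nonnegative and supported where $|q|$ is comparable to $2^{-k}$. With $n_L=\lceil\log_2L\rceil$, the operator $P_k$ is the spatial average for $k\ge n_L$. We will repeatedly use that at most $CL^2r^2$ nonzero frequencies $q\in(2\pi/L)\ZZ^2$ satisfy $|q|\le r$.

Introduce the weights
\begin{align}
    \rho_k(y)=4^{-k}(1+2^{-k}|y|)^{-5},\qquad
    \tilde\rho_k(y)=4^{-k}(1+2^{-k}|y|)^{-3},\qquad y\in\ZZ^2 .
\end{align}
A kernel $t$ acts by $F\mapsto\sum_{y\in\ZZ^2}t(y)F(\cdot+y)$. Integration by parts in the Fourier integral shows that $P_k$ has a kernel of total mass one bounded by $C\rho_k$. Likewise, if $T$ has order $0$, the kernel $t_k$ of $\Delta_kT$ satisfies
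\begin{align}
    |t_k|+2^k|\nabla t_k|\le C\rho_k,\qquad \sum_yt_k(y)=0 .
    \label{eq:kernel}
\end{align}

Let $Q_k(x)=\{y\in\ZZ^2:|y-x|_\infty\le2^k\}$ and $Q_k=Q_k(0)$. We denote by $\osc_{k,x}F$ the root-mean-square deviation of $F$ from its average on $Q_k(x)$. We also use the weighted version
\begin{align}
    [F]_{k,x}^2=\sum_y\rho_k(y)\,|d_{k,x}F(y)|^2,\qquad
    d_{k,x}F(y)=F(x+y)-P_kF(x).
\end{align}
The averages of $F$ on $Q_{j-1}(x)$ and $Q_j(x)$ differ by at most $C\osc_{j,x}F$. Splitting the sum into dyadic shells therefore gives
\begin{align}
    C^{-1}\osc_{k,x}F\le[F]_{k,x}\le C\sum_{j\ge k}2^{-3(j-k)/2}\osc_{j,x}F .
    \label{eq:osc}
\end{align}

\begin{lem}[Local bound for the projection]
\label{lem:cz}
For every periodic field $F$, every $a\in\cA$, and all $k,x$,
\begin{align}
    [T_aF]_{k,x}^2\le C\sum_y\tilde\rho_k(y)|F(x+y)|^2 .
\end{align}
\end{lem}

\begin{proof}
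This is the usual Calder\'on--Zygmund argument. On periodic fields, $T_a$ acts by the kernel $t=\sum_{k<n_L}t_k$. This kernel has a bounded symbol, so it acts boundedly on $\ell^2(\ZZ^2)$, and Eq.~\eqref{eq:kernel} gives $|\nabla t(y)|\le C(1+|y|)^{-3}$. Apply the first fact to the part of $F$ inside $Q_{j+2}(x)$ and the second to the rest. This yields $(\osc_{j,x}T_aF)^2\le C\sum_y\tilde\rho_j(y)|F(x+y)|^2$. Now use Eq.~\eqref{eq:osc} and $\tilde\rho_j\le2^{j-k}\tilde\rho_k$ for $j\ge k$.
\end{proof}

The linear response of scale $2^k$ and the size of its quadratic correction are
\begin{align}
    Y_k(x;a)=\Delta_k\nabla\LL_a^+p\,(x)\in\RR^2,\qquad
    B_k(x;a)=\sum_{s,s'}\Big|\sum_yt^a_{k,s's}(y)\,\big(d_{k,x}(G_ap)_s(y)\big)^2\Big|,
\end{align}
where $t^a_k$ is the matrix kernel of $\Delta_kT_a$. We estimate them on a window $Q_n$ with $1\le n\le n_L$. The choice $n=n_L$ covers the whole torus. Smaller windows will be needed for weak coupling.

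\begin{lem}[Bounds on the linear response]
\label{lem:good}
There is an event $\cG_n$ of probability at least $1-Ce^{-n}$ on which
\begin{align}
    \sup_{a\in\cA}[G_ap]_{k,x}^2&\le Cn'
    &&\text{for all } n'\ge n,\ k\le n',\ x\in Q_{n'},
    \label{eq:G1}\\
    \sum_{k<n}\sup_{a\in\cA}\big(|Y_k(x;a)|^2+|\partial_aY_k(x;a)|^2\big)&\le Cn
    &&\text{for all } x\in Q_n,
    \label{eq:G2}\\
    \sum_{k<n}\sup_{a\in\cA}B_k(x;a)&\le Cn^{3/2}
    &&\text{for all } x\in Q_n .
    \label{eq:G3}
\end{align}
\end{lem}

\begin{proof}
The Hanson--Wright inequality~\cite{hw} states that for a symmetric matrix $\mathsf M$ and $r\ge1$,
\begin{align}
    \|\omega^\top\mathsf M\omega-\tr\mathsf M\|_{L^r}
    \le C\big(\sqrt r\,\|\mathsf M\|_{\rm HS}+r\,\|\mathsf M\|_{\rm op}\big).
    \label{eq:hw}
\end{align}
If $-\mathsf P\preceq\mathsf M\preceq\mathsf P$, then $\|\mathsf M\|_{\rm op}\le\|\mathsf P\|_{\rm op}$ and $\|\mathsf M\|_{\rm HS}^2\le\|\mathsf P\|_{\rm op}\tr\mathsf P$, as one sees in an eigenbasis of $\mathsf M$. Let $W$ and $W'$ be the images of $\omega$ under two real scalar multipliers of order $-1$.

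\emph{Operator norms.} Put $\kappa_j^2=L^{-2}\sum_{q\in\operatorname{supp}\delta_j}|\hat\omega(q)|^2$, so that $\sum_j\kappa_j^2\le C\|\omega\|_2^2$. The Plancherel and Cauchy--Schwarz inequalities give
\begin{align}
    \|\Delta_jW\|_{\ell^2(\TT)}\le C2^j\kappa_j,\qquad
    \|\Delta_jW\|_\infty\le C\kappa_j,\qquad
    \|\nabla\Delta_jW\|_\infty\le C2^{-j}\kappa_j .
\end{align}
For $k\le n_L$ the periodization of $\rho_k$ is at most $C4^{-k}$. Using the first bound for $j\le k$ and the third for $j>k$, we obtain $[\Delta_jW]_{k,x}\le C2^{-|j-k|}\kappa_j$. Since $W=\sum_j\Delta_jW$, Young's inequality gives, for every vector $\omega$,
\begin{align}
    \sum_{k\le n_L}\big([W]_{k,x}^2+|\Delta_kW(x)|^2\big)\le C\|\omega\|_2^2 .
    \label{eq:op}
\end{align}

\emph{Traces.} We have $\Ex|\Delta_kW(x)|^2\le C$. Next, write
\begin{align}
    d_{k,x}W(y)=(W-P_kW)(x+y)+\big(P_kW(x+y)-P_kW(x)\big).
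\end{align}
By Plancherel, the first term has variance at most $C(k+1)$ and the second at most $C4^{-k}|y|^2$. Hence $\Ex[W]_{k,x}^2\le C(k+1)$. For kernels $t_k$ satisfying Eq.~\eqref{eq:kernel}, put
\begin{align}
    R_k=\sum_yt_k(y)\,d_{k,x}W(y)\,d_{k,x}W'(y).
\end{align}
The covariance of the two first terms does not depend on $y$, so it drops out of $\Ex R_k$ because $\sum_yt_k(y)=0$. The remaining terms give $|\Ex R_k|\le C\sqrt{k+1}$.

\emph{Moments.} For $k\le n'\le n_L$, Eqs.~\eqref{eq:hw} and \eqref{eq:op} now yield
\begin{align}
    \big\|[W]_{k,x}^2\big\|_{L^{n'}}\le Cn',\qquad
    \Big\|\sum_{j<n}|\Delta_jW(x)|^2\Big\|_{L^n}\le Cn,\qquad
    \Big\|\sum_{j<n}|R_j|\Big\|_{L^n}\le Cn^{3/2}.
    \label{eq:moments}
\end{align}
For the last bound, fix signs and consider the form $\sum_{j<n}\pm R_j$. Its mean is $O(n^{3/2})$. It is dominated by $C\sum_{j<n}([W]_{j,x}^2+[W']_{j,x}^2)$, which has operator norm at most $C$ and trace at most $Cn^2$. Its $L^n$ norm is therefore at most $Cn^{3/2}$. Maximizing over the $2^n$ choices of signs costs a factor $2$.

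\emph{Suprema.} On the box $\cA$, the fundamental theorem of calculus in each variable gives
$\sup_\cA|f|\le C\sum_{\beta\in\{0,1\}^S}\int_\cA|\partial_a^\beta f|$.
Apply this to each quadratic form in Eqs.~\eqref{eq:G1}--\eqref{eq:G3}. By the product rule and Minkowski's inequality, the three left-hand sides obey the bounds~\eqref{eq:moments}. A variable exceeds $e^5$ times its $L^r$ norm with probability at most $e^{-5r}$. A union bound over $x$, $k$ and $n\le n'\le n_L$ proves the claim in this range. For $n'>n_L$, Eq.~\eqref{eq:G1} follows from the case $n'=n_L$ by periodicity.
\end{proof}

\section{Convex formulation and scale-wise error bounds}

As in Ref.~\cite{bacic}, we continue the problem beyond the cohesive range so that it becomes convex. We work with phases, which are dual to the flows used there, and choose a uniformly convex continuation. Fix a smooth function $\sigma$ with $c_0\le\sigma'\le1$ and with $\sigma''$ and $\sigma'''$ bounded, and let $\Phi'=\sigma$. For a \emph{twist} $A_0\in\RR^2$, the functional
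\begin{align}
    u\mapsto\sum_{x\in\TT}\Big(K\sum_sw_s\Phi\big(s\cdot A_0+\nabla_su(x)\big)-p_xu(x)\Big)
\end{align}
is strictly convex and coercive on periodic functions of mean zero. Consequently, the equation
\begin{align}
    K\sum_sw_s\nabla_s^*\sigma(\nabla_s\theta)=p,\qquad
    \theta(x)=A_0\cdot x+u(x),
    \label{eq:ext}
\end{align}
has a solution with $u$ periodic, unique up to a constant. We write $X=(\nabla_s\theta)_{s\in S}$ for its phase differences and $U=\nabla\theta$ for its \emph{phase gradient}. A constant gradient $A$ produces the conductances
\begin{align}
    a(A)=\big(w_s\sigma'(s\cdot A)\big)_{s\in S}\in\cA .
\end{align}

We measure the loading of the window $Q_n$ by
\begin{align}
    \lambda=\frac{\tau}{\sqrt\pi\,K},\qquad \tau=n\log2 .
    \label{eq:lambda}
\end{align}
In this section we work on $\cG_n$ and assume $\lambda\le\Lambda$ for a fixed $\Lambda$, so that $K^{-1}\le C/n$. All bounds are uniform in $A_0$.

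\begin{lem}[Small local oscillation]
\label{lem:bmo}
For all $x\in Q_n$ and $k\le n$,
\begin{align}
    \sum_y\tilde\rho_k(y)\,|d_{k,x}X(y)|^4&\le Cn^{-2},
    \label{eq:L4}\\
    \max_s|P_kX_s(x)-s\cdot P_kU(x)|+|P_nU(x)-P_nU(0)|&\le Cn^{-1/2}.
    \label{eq:compat}
\end{align}
\end{lem}

\begin{proof}
We follow the Campanato comparison argument for nonlinear elliptic equations; see, e.g., Ref.~\cite{dm}. We use the De Giorgi--Nash--Moser estimate on weighted graphs~\cite{delmotte} in the following form. There is $\nu>0$ such that, if $\phi$ is harmonic on $Q_{j-2}(x)$ for edge conductances in $[c_0w_s,w_s]$, then $\osc_{j-l,x}\phi\le C2^{-2\nu l}\osc_{j,x}\phi$ for $0\le l\le j$. Here $j$ is large enough that $2^{j-2}\ge\max_s|s|$.

Let $F=K^{-1}G_wp$, so that $\sum_sw_s\nabla_s^*(\sigma(X_s)-F_s)=0$. Let $\vartheta$ equal $\theta$ outside $Q_{j-1}(x)$ and solve $\sum_sw_s\nabla_s^*\sigma(\nabla_s\vartheta)=0$ inside; it exists by convexity. Test the difference of the two equations with $\theta-\vartheta$. Since constants may be subtracted from $F$, this gives
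\begin{align}
    \sum_{y,s}|\nabla_s(\theta-\vartheta)(y)|^2\le C4^j(\osc_{j,x}F)^2 .
\end{align}
Subtracting the equation for $\vartheta$ from its translate shows that each $\nabla_s\vartheta$ is harmonic on $Q_{j-2}(x)$ for conductances in the stated range. Therefore
\begin{align}
    \osc_{j-l,x}X\le C2^{-2\nu l}\osc_{j,x}X+C2^l\osc_{j,x}F .
\end{align}
Fix $l$ so large that the first coefficient is at most $2^{-\nu l}$ and $2^{l-2}\ge\max_s|s|$, and iterate. As $X$ is bounded, we obtain $\osc_{k,x}X\le C\sum_{j\ge k}2^{-\nu(j-k)}\osc_{j,x}F$ for all $k$ and $x$. With Eqs.~\eqref{eq:osc} and \eqref{eq:G1}, it follows that
\begin{align}
    \osc_{k,x}X\le C\sqrt{n'}/n\qquad\text{for } n'\ge n,\ k\le n',\ x\in Q_{n'} .
\end{align}

The John--Nirenberg inequality~\cite{jn} bounds the $L^4$ mean deviation on a square by a constant times the largest mean oscillation on its subsquares. For $x\in Q_n$, $k\le n$ and $j\ge k$, apply it on $Q_j(x)$ with $n'=\max(j,n)+1$. After telescoping the averages, the $L^4$ mean over $Q_j(x)$ of the deviation of $X$ from its average on $Q_k(x)$ is at most $C(1+j-k)^2n^{-1/2}$. The $j$-th dyadic shell has $\tilde\rho_k$-mass at most $C2^{k-j}$. Summing over shells, and using the kernel bound for $P_k$, proves Eq.~\eqref{eq:L4}.

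Equation~\eqref{eq:L4} and the same kernel bound give $|P_kX(x+y)-P_kX(x)|\le Cn^{-1/2}$ for $|y|\le C2^k$. This controls the second term in Eq.~\eqref{eq:compat}. It also controls the first, because $X_s(x)$ is the signed sum of the components of $U$ along a lattice path from $x$ to $x+s$.
\end{proof}

We can now linearize each scale around the gradient of the larger scales. The point of the next lemma is that the errors remain small after summation over all $n$ scales.

\begin{lem}[Scale-wise linearization]
\label{lem:lin}
For every $x\in Q_n$,
\begin{align}
    \sum_{k<n}\Big|\Delta_kU(x)-K^{-1}Y_k\big(x;a(P_kU(x))\big)\Big|\le Cn^{-1/2}.
\end{align}
\end{lem}

\begin{proof}
Fix $k$ and $x$. Put $\alpha=P_kX(x)$, $a_s=w_s\sigma'(\alpha_s)$ and $W=K^{-1}G_ap$, and define
\begin{align}
    N_s=w_s\big[\sigma(X_s)-\sigma(\alpha_s)-\sigma'(\alpha_s)(X_s-\alpha_s)\big].
\end{align}
Equation~\eqref{eq:ext} reads $\LL_au+\sum_s\nabla_s^*N_s=p/K$. Hence, on the whole torus,
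\begin{align}
    X=(s\cdot A_0)_{s\in S}+W-T_aN .
    \label{eq:identity}
\end{align}
Since $|N|\le C|X-\alpha|^2$, Lemma~\ref{lem:cz} and Eq.~\eqref{eq:L4} give $[X-W]_{k,x}\le C/n$. Also $[W]_{k,x}\le Cn^{-1/2}$ by Eq.~\eqref{eq:G1}. Taylor's theorem gives
\begin{align}
    N_s(x+y)=\tfrac12w_s\sigma''(\alpha_s)\big(d_{k,x}X_s(y)\big)^2+O\big(|d_{k,x}X(y)|^3\big).
\end{align}
The $\rho_k$-weighted sum of the cubic remainder is $O(n^{-3/2})$ by Eq.~\eqref{eq:L4}. Replacing $X$ by $W$ in the quadratic term causes a weighted error of at most $C[X-W]_{k,x}([W]_{k,x}+[X-W]_{k,x})=O(n^{-3/2})$. Applying $\Delta_k$ to Eq.~\eqref{eq:identity} at $x$, we thus find
\begin{align}
    \big|\Delta_kU(x)-K^{-1}Y_k(x;a)\big|\le CK^{-2}B_k(x;a)+Cn^{-3/2}.
\end{align}
By Eq.~\eqref{eq:G3}, the sum over $k<n$ is at most $Cn^{-1/2}$. Finally, $|a-a(P_kU(x))|\le Cn^{-1/2}$ by Eq.~\eqref{eq:compat}. Changing the conductances therefore costs at most $Cn^{-1/2}K^{-1}\sum_{k<n}\sup_a|\partial_aY_k|\le Cn^{-1/2}$, by Eq.~\eqref{eq:G2}.
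\end{proof}

\section{Extremes of the linear response}

We next determine which sequences of linear responses occur somewhere in the window. Fix an integer $M$, put $k_m=n-\lfloor mn/M\rfloor$, and group the scales into blocks $I_m=\{k_m,\dots,k_{m-1}-1\}$, $m=1,\dots,M$, from coarse to fine. Define
\begin{align}
    \xi_m(x;a)=\frac{\sqrt\pi\,M}{\tau}\sum_{k\in I_m}Y_k(x;a).
\end{align}
For $\vec a=(a^1,\dots,a^M)\in\cA^M$, let $\vec\xi(x;\vec a)=(\xi_m(x;a^m))_{m\le M}$. We equip $(\RR^2)^M$ with the inner product $\langle\vec v,\vec v'\rangle_{\vec a}=M^{-1}\sum_mv_m^\top g_{a^m}v_m'$ and its norm $\|\cdot\|_{\vec a}$. In this section, constants may depend on all fixed parameters, and $o(1)$ refers to $n\to\infty$, uniformly in $L$.

\begin{lem}[Maximum of a linear statistic]
\label{lem:max}
Fix $\vec a$ and $\vec v$, and let $Z(x)=\langle\vec v,\vec\xi(x;\vec a)\rangle_{\vec a}$. Then
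\begin{align}
    \Var\max_{Q_n}Z\le C/n,\qquad
    \Ex\max_{Q_n}Z\le\|\vec v\|_{\vec a}+o(1).
\end{align}
If $|v_m|_{a^m}=1$ for every $m$, then $\Ex\max_{Q_n}Z=1+o(1)$.
\end{lem}

\begin{proof}
\emph{Variance.} Write $Z(x)=\sum_{y\in\TT}h(x-y)\omega_y$. The contribution of scale $k$ to $h$ has supremum at most $C2^{-k}/n$ and squared $\ell^2$ norm at most $C/n^2$, and the Fourier supports have bounded overlap. Hence $\|h\|_\infty\le C/n$ and $\|h\|_2^2\le C/n$. The Efron--Stein inequality~\cite{blm} states that $\Var f\le\sum_y\Ex(f-f^{(y)})_+^2$, where $f^{(y)}$ is obtained by replacing $\omega_y$ with an independent copy $\omega_y'$. Evaluating at the maximizer and using Eq.~\eqref{eq:hw} with $r=n$, we get
\begin{align}
    \Var\max_{Q_n}Z\le\Ex\max_{x\in Q_n}\sum_yh(x-y)^2(\omega_y-\omega_y')^2
    \le C\big(\|h\|_2^2+n\|h\|_\infty^2\big)\le C/n .
\end{align}

\emph{Reduction to Gaussian frequencies.} Fix a large integer $J$. Let $Z'$, with kernel $h'$, be obtained from $Z$ by deleting the scales $k<n/J$. Then $\|h-h'\|_2^2\le C/(nJ)$, so the sub-Gaussian maximal inequality gives $\Ex\max_{Q_n}|Z-Z'|\le CJ^{-1/2}$, with $C$ independent of $J$. Moreover, $\|h'\|_\infty\le C2^{-n/J}$.

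We apply a version of Lindeberg's replacement method~\cite{chatterjee} to $f=n^{-2}\log\sum_{x\in Q_n}e^{n^2Z'(x)}$, which differs from $\max_{Q_n}Z'$ by $O(1/n)$. Let $\langle\cdot\rangle$ denote the average over $x$ with weights proportional to $e^{n^2Z'(x)}$. Then $|\partial_{\omega_y}^3f|\le8n^4\langle|h'(x-y)|^3\rangle$. For large $n$, changing one frequency by $\zeta$ changes the normalized weights by a factor of at most $e^{|\zeta|}$.

Let each coordinate of $\omega^t$ independently have the law of $\omega_y$ with probability $t$, and the standard Gaussian law otherwise. Then $\frac{d}{dt}\Ex f(\omega^t)$ is the sum over $y$ of the change in expectation caused by switching the law of coordinate $y$. Expand around the value $0$ of this coordinate. The terms of order at most two cancel. By the preceding bound on the weights and the sub-Gaussian tails, the remainder is at most $Cn^4\Ex\langle|h'(x-y)|^3\rangle$ with coordinate $y$ set to zero. The same bound and independence allow us to restore that coordinate to $\omega^t_y$ at the cost of a constant factor. Summation over $y$ gives
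\begin{align}
    \Big|\frac{d}{dt}\Ex f(\omega^t)\Big|\le Cn^4\|h'\|_3^3=o(1).
\end{align}
It therefore suffices to estimate $\Ex\max_{Q_n}Z'$ for Gaussian frequencies, and then to let $J\to\infty$.

\emph{Covariance.} We have $\Ex Z'(x)Z'(x')=\sum_{k\le n}\Gamma_k(x-x')$, where
\begin{align}
    \Gamma_k(y)=L^{-2}\sum_q\delta_k(q)\,|\widehat{h'}(q)|^2e^{iq\cdot y}.
\end{align}
Positivity of the symbol gives $\Gamma_k(y)\le\Gamma_k(0)$. Its smoothness gives $|\Gamma_k(y)|\le Cn^{-2}(1+2^{-k}|y|)^{-3}$ for $|y|_\infty\le L/2$. Suppose that $k\in I_m$ is at distance at least $3$ from the ends of $I_m$, and that $k\ge n/J+3$. With $a=a^m$, we then have on the support of $\delta_k$
\begin{align}
    |\widehat{h'}(q)|=\frac{\sqrt\pi}{\tau}\Big(\frac{|q^\top g_av_m|}{q^\top H_aq}+O(1)\Big).
\end{align}
Furthermore,
\begin{align}
    \int\delta_k(q)\,\frac{qq^\top}{(q^\top H_aq)^2}\,\frac{d^2q}{4\pi^2}=\frac{\log2}{4\pi}\,g_a^{-1}.
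    \label{eq:cov}
\end{align}
Indeed, the radial integral is $\int_0^\infty(\varphi(r)-\varphi(2r))\,dr/r=\log2$. In an eigenbasis of $H_a$, with eigenvalues $h_1,h_2$, the angular integral is diagonal with first entry $\int_0^{2\pi}\cos^2\phi\,(h_1\cos^2\phi+h_2\sin^2\phi)^{-2}d\phi=\pi h_1^{-3/2}h_2^{-1/2}$. Comparing the sum over $q$ with the integral gives
\begin{align}
    \Gamma_k(0)=\frac{|v_m|_{a^m}^2}{4n\tau}+n^{-2}O\big(2^{-k}+2^k/L\big).
\end{align}
All but $O(M)$ of the other $\Gamma_k$ vanish. Hence $\Var Z'(x)\le\|\vec v\|_{\vec a}^2/(4\tau)+O(n^{-2})$. Since $\log|Q_n|=2\tau+O(1)$, the Gaussian bound $\Ex\max Z'\le(2\log|Q_n|\Var Z')^{1/2}$ proves the upper estimate.

\emph{Lower bound.} If all $|v_m|_{a^m}=1$, the same estimates give
\begin{align}
    \Ex\big(Z'(x)-Z'(x')\big)^2\ge\frac{\log_2|x-x'|-n/J-C}{2n\tau}
    \qquad\text{for distinct } x,x'\in[0,2^{n-2}]^2 .
    \label{eq:incr}
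\end{align}
Put $l=\lfloor(n-2)/J\rfloor$ and consider the points $x=\sum_{j=1}^J2^{l(J-j)}i_j$ with digits $i_j\in\{0,\dots,2^{l-1}-1\}^2$. Two points whose digits first differ at position $j$ are at distance at least $2^{l(J-j)-1}$. With independent standard Gaussians $\eta$, define
\begin{align}
    \tilde Z(x)=\Big(\frac{l}{4n\tau}\Big)^{1/2}\sum_{j=1}^{J-3}\eta_{i_1\dots i_j}.
\end{align}
For such a pair, the mean squared increment of $\tilde Z$ is $l(J-2-j)_+/(2n\tau)$. By Eq.~\eqref{eq:incr}, this is at most that of $Z'$ when $n$ is large. The Sudakov--Fernique inequality~\cite{adler} states that, of two centered Gaussian fields, the one with larger mean squared increments has the larger expected maximum. Choosing the best of the $4^{l-1}$ digits at each level in turn, we conclude that
\begin{align}
    \Ex\max_{Q_n}Z'\ge\Ex\max\tilde Z
    \ge(J-3)\Big(\frac{l}{4n\tau}\Big)^{1/2}(4l\log2)^{1/2}(1-o(1))
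    =1-\frac3J-o(1).
\end{align}
\end{proof}

\begin{cor}[Attainable responses]
\label{cor:attain}
Fix $M$ and $\varepsilon>0$. With probability at least $1-C/n$, the event $\cG_n$ occurs and the following hold for all $\vec a\in\cA^M$:
\begin{enumerate}
    \item[(a)] Every $x\in Q_n$ satisfies $\|\vec\xi(x;\vec a)\|_{\vec a}\le1+\varepsilon$.
    \item[(b)] For every $\vec v$ with $\max_m|v_m|_{a^m}\le1$, some $x\in Q_n$ satisfies $\|\vec\xi(x;\vec a)-\vec v\|_{\vec a}\le\varepsilon$.
\end{enumerate}
\end{cor}

\begin{proof}
By Eq.~\eqref{eq:G2}, $\vec\xi(x;\vec a)$ is bounded and Lipschitz in $\vec a$ on $\cG_n$, uniformly in $x$ and $n$. By compactness, it suffices to treat finitely many $\vec a$ and $\vec v$. Statement (a) follows from Lemma~\ref{lem:max} and Chebyshev's inequality, applied to a finite net of unit vectors $\vec v$.

For (b), suppose first that all $|v_m|_{a^m}=1$, and fix $\varepsilon'>0$. With the required probability, the maximizer of $Z$ satisfies both $\langle\vec v,\vec\xi\rangle_{\vec a}\ge1-\varepsilon'$ and $\|\vec\xi\|_{\vec a}\le1+\varepsilon'$. Thus $\|\vec\xi-\vec v\|_{\vec a}^2\le4\varepsilon'+\varepsilon'^2$. In general, write each $v_m$ as the average of two unit vectors and apply this case with $2M$ blocks. Each $\xi_m$ is the average of the responses of its two half-blocks.
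\end{proof}

\section{The range of the phase gradient}

The matrices $g(A)=g_{a(A)}$ define a Riemannian metric on the plane of phase gradients. It is Lipschitz and uniformly comparable to the Euclidean metric. Let $d$ be its distance and $\cB(A,\lambda)$ its closed ball of radius $\lambda$.

\begin{thm}[Range of the phase gradient]
\label{thm:range}
Fix $\sigma$, $\Lambda$ and $\varepsilon>0$. There is a constant $C_\varepsilon$ such that, for $1\le n\le n_L$, the following holds with probability at least $1-C_\varepsilon/n$. For every twist $A_0$ and every $K$ with $\lambda\le\Lambda$, the Hausdorff distance between
\begin{align}
    \{U(x):x\in Q_n\}\qquad\text{and}\qquad\cB\big(P_nU(0),\lambda\big)
\end{align}
is at most $\varepsilon$, and $|X_s(x)-s\cdot U(x)|\le\varepsilon$ for all $x\in Q_n$ and $s\in S$. For $n=n_L$, the center of the ball is $A_0$.
\end{thm}

\begin{proof}
We may assume that $n$ is large. The bound on $X_s-s\cdot U$ is then Eq.~\eqref{eq:compat} with $k=0$. We work on the event of Corollary~\ref{cor:attain}, with $M\le n$ large and tolerance $M^{-1/2}$. The constants $C$ below do not depend on $M$.

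For $x\in Q_n$, put $V_m=P_{k_m}U(x)$ and $A_*=P_nU(0)$. Then $V_M=U(x)$ and $|V_0-A_*|\le Cn^{-1/2}$. By Eq.~\eqref{eq:G2} and the Cauchy--Schwarz inequality, the numbers
\begin{align}
    b_m=\frac1n\sum_{k\in I_m}\sup_a\big(|Y_k(x;a)|+|\partial_aY_k(x;a)|\big)
    \qquad\text{satisfy}\qquad
    b_m\le CM^{-1/2},\quad\sum_mb_m\le C .
\end{align}
Lemma~\ref{lem:lin} gives $|P_kU(x)-V_{m-1}|\le CM^{-1/2}$ for $k\in I_m$. We may therefore freeze the conductances on block $m$ at a cost of $CM^{-1/2}b_m$. This yields the recursion
\begin{align}
    V_m-V_{m-1}=\frac{\lambda}{M}\,\xi_m\big(x;a(V_{m-1})\big)+r_m,\qquad
    \sum_m|r_m|\le CM^{-1/2}.
    \label{eq:recursion}
\end{align}

We first show that $U(x)$ is close to the ball. Each step has size at most $CM^{-1/2}$, and the metric is Lipschitz. Corollary~\ref{cor:attain}(a) with $a^m=a(V_{m-1})$ therefore gives
\begin{align}
    d(V_0,V_M)\le(1+CM^{-1/2})\sum_m|V_m-V_{m-1}|_{a^m}\le\lambda+CM^{-1/2}.
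\end{align}

Conversely, let $A\in\cB(A_*,\lambda)$. Join $A_*$ to $A$ by a geodesic $\zeta:[0,1]\to\RR^2$ of speed at most $\lambda$. Put $\zeta_m=\zeta(m/M)$ and now $a^m=a(\zeta_{m-1})$. Then $\zeta_m-\zeta_{m-1}=\lambda v_m/M+O(M^{-2})$ for some $v_m$ with $|v_m|_{a^m}\le1$. Choose $x$ by Corollary~\ref{cor:attain}(b). The map $a\mapsto\xi_m(x;a)/M$ has Lipschitz constant at most $Cb_m$, so Eq.~\eqref{eq:recursion} gives
\begin{align}
    |V_m-\zeta_m|\le(1+Cb_m)\,|V_{m-1}-\zeta_{m-1}|+r_m',\qquad
    \sum_mr_m'\le CM^{-1/2},
\end{align}
with $r_m'\ge0$. Since $\prod_m(1+Cb_m)\le C$, we obtain $|U(x)-A|\le CM^{-1/2}$. Choosing $M$ large completes the proof.
\end{proof}

\section{Sharp conditions for phase cohesiveness from the DC approximation}

We return to sinusoidal coupling. Let $\|A\|_S=\max_s|s\cdot A|$. On the polygon $\|A\|_S<\pi/2$, the metric is
\begin{align}
    g(A)=\sqrt{\det H(A)}\;H(A),\qquad
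    H(A)=\sum_sw_s\cos(s\cdot A)\,ss^\top .
    \label{eq:sinmetric}
\end{align}
For $0<\gamma<\pi/2$, let $D(\gamma)$ be the length of a shortest path from $0$ to $\{\|A\|_S=\gamma\}$ in this metric, and put
\begin{align}
    K_\gamma=\frac{\log L}{\sqrt\pi\,D(\gamma)},\qquad
    \mu=\max_s\big(s^\top g(0)^{-1}s\big)^{1/2},\qquad
    c(\gamma)=\mu D(\gamma).
\end{align}

\begin{thm}[Sharp threshold]
\label{thm:threshold}
Fix $0<\gamma<\pi/2$ and $\varepsilon\in(0,1)$. With high probability, Eq.~\eqref{eq:fixed} has a $\gamma$-cohesive solution with zero winding for every $K\ge(1+\varepsilon)K_\gamma$, and for no $K\le(1-\varepsilon)K_\gamma$. Likewise, with high probability and simultaneously for all $K$, such a solution exists if $\psi\le c(\gamma)-\varepsilon$ and does not exist if $\psi\ge c(\gamma)+\varepsilon$.
\end{thm}

\begin{proof}
Choose $c_0<\cos\gamma$, and choose $\sigma$ equal to the sine on $[-\gamma,\gamma]$. By uniqueness in Eq.~\eqref{eq:ext}, the required state exists exactly when the solution with $A_0=0$ satisfies $\max_{x,s}|X_s(x)|\le\gamma$. The metric of $\sigma$ agrees with Eq.~\eqref{eq:sinmetric} on $\|A\|_S\le\gamma$, so it gives the same distance $D(\gamma)$.

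Take $n=n_L$, so that $\tau/\log L\to1$, and fix a small $\delta>0$. The ball $\cB(0,D(\gamma)-\delta)$ is a compact subset of $\{\|A\|_S<\gamma\}$. The ball $\cB(0,D(\gamma)+\delta)$ contains a point with $\|A\|_S>\gamma$, obtained by prolonging a shortest path radially. By Theorem~\ref{thm:range}, with high probability the state exists for all $\lambda\le D(\gamma)-\delta$ and for no $\lambda\in[D(\gamma)+\delta,\Lambda]$.

For weaker coupling we use smaller windows. Choose $\Lambda>D(\gamma)+\delta$ so large that every ball of radius $\Lambda/2$ has Euclidean diameter greater than $10$. Such a ball is not within Hausdorff distance $1$ of any subset of $[-\pi/2,\pi/2]^2$. Fix a power of two $n_0$, and apply Theorem~\ref{thm:range} with tolerance $1$ for all powers of two $n\in[n_0,n_L]$. The total failure probability is at most $C/n_0$. For every $K$ between $K_0=n_0\log2/(\sqrt\pi\Lambda)$ and $n_L\log2/(\sqrt\pi\Lambda)$, one of these windows has $\lambda\in[\Lambda/2,\Lambda]$. This excludes a cohesive solution, whatever its twist.

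It remains to treat $K\le K_0$. Summing Eq.~\eqref{eq:fixed} over a square of side $\ell$ gives $|\sum_xp_x|\le CK_0\ell$. Choose $\delta'>0$ such that $\omega_x>2\delta'$ has positive probability, and fix $\ell>CK_0/\delta'$. With high probability, $|\Omega|\le\delta'$ and one of $\lfloor L/\ell\rfloor^2$ disjoint squares has $\omega_x>2\delta'$ throughout. Then Eq.~\eqref{eq:fixed} has no solution. Letting first $L\to\infty$ and then $n_0\to\infty$ proves the statement about $K$.

Finally, apply Theorem~\ref{thm:range} with $\sigma(t)=t$, $A_0=0$, $n=n_L$ and $\lambda=1$. The ball is the ellipse $A^\top g(0)A\le1$, on which the maximum of $\|A\|_S$ is $\mu$. Since $K\psi$ does not depend on $K$, it follows that $K\psi/\log L\to\mu/\sqrt\pi$ in probability. This gives the statement about $\psi$.
\end{proof}

The metric also explains where the sine in the test of Ref.~\cite{dcb} comes from. If all conductances are reduced by the factor $\cos r$, then lengths are reduced by exactly the same factor, and $\int_0^\gamma\cos r\,dr=\sin\gamma$.

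\begin{cor}[Statistical correctness of the linear test]
\label{cor:dcb}
For every lattice considered here and every $0<\gamma<\pi/2$,
\begin{align}
    \sin\gamma<c(\gamma)<\gamma .
    \label{eq:sandwich}
\end{align}
Fix $\gamma_0\in(0,\pi/2)$. With high probability, simultaneously for all $K$ and all $\gamma\in[\gamma_0,\pi/2)$, the condition $\psi\le\sin\gamma$ implies that a $\gamma$-cohesive state with zero winding exists.
\end{cor}

\begin{proof}
Let $A(t)$ be a shortest path defining $D(\gamma)$, parametrized by length, and put $r(t)=\|A(t)\|_S$. We have $H(A)\succeq\cos r\,H(0)$, and hence $g(A)\succeq\cos^2r\,g(0)$. Call $s$ active if $|s\cdot A|=r$. At almost every time, each active $s$ satisfies
\begin{align}
    \cos r\,|\dot r|=\cos r\,|s\cdot\dot A|
    \le\mu\cos r\,\big(\dot A^\top g(0)\dot A\big)^{1/2}
    \le\mu\big(\dot A^\top g(A)\dot A\big)^{1/2}=\mu .
\end{align}
One of the two inequalities is strict. If some step is inactive, then $\det H(A)>\cos^2r\,\det H(0)$, and the second is strict. If all steps are active, equality in the first would force $\dot A$ to be parallel to both $g(0)^{-1}e_1$ and $g(0)^{-1}e_2$, which is impossible. Integrating from the first time at which $r$ equals a given $\gamma'\in[0,\gamma)$, we obtain $c(\gamma)-c(\gamma')>\sin\gamma-\sin\gamma'$, where $c(0)=0$. Thus $c(\gamma)-\sin\gamma$ is positive and increasing.

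For the upper bound, let $s$ attain the maximum in the definition of $\mu$. The ray in direction $g(0)^{-1}s$ reaches $\|A\|_S=\gamma$ after length at most $\gamma/\mu$ in the constant metric $g(0)$. Its length in the metric $g$ is strictly smaller, because $g(A)\prec g(0)$ for $A\ne0$.

For the last statement, put $\delta=c(\gamma_0)-\sin\gamma_0>0$. Choose $\gamma_0<\gamma_1<\dots<\gamma_j=\pi/2$ with $\sin\gamma_{i+1}\le\sin\gamma_i+\delta/2$. If $\gamma\in[\gamma_i,\gamma_{i+1})$ and $\psi\le\sin\gamma$, then $\psi\le c(\gamma_i)-\delta/2$. Apply Theorem~\ref{thm:threshold} to the finitely many angles $\gamma_0,\dots,\gamma_{j-1}$.
\end{proof}

\section{Exact solution on the square lattice}

On the square lattice, the shortest path can be found explicitly, and states with nonzero winding do not lower the threshold.

\begin{thm}[Square lattice]
\label{thm:square}
Let $S=\{e_1,e_2\}$, $w_s=1$ and $0<\gamma<\pi/2$. Then
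\begin{align}
    c(\gamma)=D(\gamma)=\int_0^\gamma\cos^{3/4}t\,dt ,
    \label{eq:square}
\end{align}
and Theorem~\ref{thm:threshold} holds for $\gamma$-cohesive states with arbitrary winding.
\end{thm}

\begin{proof}
With $a_i=\cos A_i$, the metric is $g=\sqrt{a_1a_2}\,\operatorname{diag}(a_1,a_2)$, and $\mu=1$. The segment from $0$ to $(\gamma,0)$ has the length stated in Eq.~\eqref{eq:square}. To see that no path is shorter, define $r(A)\in[0,\pi/2)$ by $\cos r=a_1a_2$. Then $r\ge\max_i|A_i|$. For $A\ne0$, the Euclidean gradient $\partial r$ satisfies
\begin{align}
    \cos^{3/2}r\;(\partial r)^\top g^{-1}(\partial r)
    =\frac{a_2^3(1-a_1^2)+a_1^3(1-a_2^2)}{1-a_1^2a_2^2}
    \le\frac{(1-a_1^2)+a_1^2(1-a_2^2)}{1-a_1^2a_2^2}=1 .
\end{align}
Every path from $0$ to $\{\|A\|_S=\gamma\}$ thus has length at least $\int\cos^{3/4}r\,|dr|\ge\int_0^\gamma\cos^{3/4}t\,dt$.

Now consider any $\gamma$-cohesive state. Its reduced phase differences around a unit square sum to a multiple of $2\pi$ of modulus at most $4\gamma<2\pi$, hence to zero. The state therefore lifts to a solution of Eq.~\eqref{eq:ext}, with $\sigma$ as in the proof of Theorem~\ref{thm:threshold}. Its twist is the average of $U$, so $A_0\in[-\gamma,\gamma]^2$. The horizontal segment from $A_0$ to the nearer vertical side of this square has length at most $D(\gamma)$, because its length element is $a_1^{3/4}a_2^{1/4}|dA_1|$. Consequently, $\cB(A_0,D(\gamma)+\delta)$ contains a point with $|A_1|\ge\gamma+\delta/C$, uniformly in $A_0$. Theorem~\ref{thm:range} holds simultaneously for all twists, so the proof of nonexistence in Theorem~\ref{thm:threshold} applies to all of them.
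\end{proof}

The limit in Eq.~\eqref{eq:intro} equals $\sqrt\pi\,\Gamma(7/8)/(2\Gamma(11/8))$, where $\Gamma$ is the gamma function. For angle limits close to $\pi/2$, a large square lattice therefore carries about $8.6\%$ more load than the linear test allows. At $\psi=1$, where the test is exhausted, the true largest phase difference converges to the solution of $c(\gamma)=1$, which is about $70^\circ$.

\section{Conclusion}

We have determined the asymptotic threshold for phase cohesiveness on translation-invariant two-dimensional lattices with periodic boundaries and independent, identically distributed sub-Gaussian frequencies. For fixed $\gamma<\pi/2$, the largest DC phase difference decides whether a state with zero winding exists, apart from a vanishing margin. Its critical value is given by a geodesic distance, because the conductances seen by each length scale depend on the gradient accumulated on the larger ones. This proves the statistical correctness of the test of Ref.~\cite{dcb} for these networks, and gives the exact margin by which the test is conservative.

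The limit $\gamma\uparrow\pi/2$ was taken after $L\to\infty$. Our nonexistence results do not cover $\gamma=\pi/2$ itself, where the equation loses uniform ellipticity, or stable states with larger phase differences. The results are asymptotic and give no error bars for a grid of a given size. Extending them to irregular two-dimensional networks would require combining the scale-wise linearization with homogenization.

\end{document}
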